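\documentclass[12pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{indentfirst}
\usepackage{fullpage}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\ov}[1]{\overline{#1}}

\title{Analysis of constant-size and logarithmic-size swaps for
approximating the maximum independent set in a $k$-polymatroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-polymatroid is an integer-valued monotone submodular function $f$ on the subsets
of an $n$-element set, with $f(\emptyset)=0$ and $f(e)\le k$ for each element $e$.
Finding its largest independent set is the Matroid $k$-Parity problem.
The $t$-swap heuristic repeatedly enlarges an independent set by inserting at most $t$
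elements and removing one fewer. For $k\ge3$ its exact ratio was known only for $t\le2$,
and the best guarantee for larger swaps was $(2/k)-\eps$, with $t$ polynomial in $1/\eps$.

We determine the exact ratio for every $k\ge3$ and every $t$. It equals the ratio found by
Hurkens and Schrijver for $k$-Set Packing, and so $t=O(\log(1/\eps))$ suffices for $(2/k)-\eps$.
We then prove that $t=O(\eps^{-1}\log(2/\eps)\log n)$ gives the ratio $(1-\eps)\cdot 3/(k+1)$.
This yields a deterministic quasi-polynomial-time $((3/4)-\eps)$-approximation for
Matroid $3$-Parity, and for the intersection of three arbitrary matroids.
\end{abstract}

\noindent\textbf{Keywords:} Approximation Algorithm; Matroid Parity; Local Search.

\noindent\textbf{2020 MSC:} 05B35; 68W25; 68W40; 90C27.

\section{Introduction}
\label{sec:intro}

Let $N$ be a set of $n$ elements. A function $f:2^N\to\mathbb{Z}_{\ge0}$ is a
{\em polymatroid} if it is monotone, submodular, and zero on the empty set.
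It is a {\em $k$-polymatroid} if no single element has value above $k$.
A set $S$ of elements of positive value is {\em independent} when $f(S)=\sum_{e\in S}f(e)$.
Following \cite{CC}, we write MIS$k$P for the problem of finding a largest independent set
in a $k$-polymatroid, and we assume only an oracle that tests independence.
The problem is also known as Matroid $k$-Parity, and it contains both $k$-Set Packing and
$k$-Matroid Intersection \cite{LSV13}. For $k=2$ it is solvable in polynomial time given a
linear representation \cite{L81}, but not in the oracle model \cite{JK82,L81}.
For $k\ge3$ it is NP-hard.

An {\em improving swap} for an independent set $A$ consists of $X\subseteq A$ and
$Y\subseteq N\setminus A$ such that $|Y|=|X|+1$ and $(A\setminus X)\cup Y$ is independent.
Its {\em size} is $|Y|$. We call $A$ {\em $t$-optimal} if it has no improving swap of size at most $t$.
The {\em $t$-swap heuristic} applies such swaps until it reaches a $t$-optimal set,
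which takes time $n^{O(t)}$.

For $k$-Set Packing this heuristic is well understood. Hurkens and Schrijver \cite{HS89}
found its exact ratio for each $t$; the ratio tends to $2/k$.
With swaps of logarithmic size, Halld\'orsson \cite{H95} obtained $3/(k+2)$,
and Cygan, Grandoni, and Mastrolilli \cite{CGM13} obtained $(3/(k+1))-\eps$.
The same ratios were later reached in polynomial time \cite{SW13,Cygan13,FY14}.
All these analyses use a bipartite graph that records the conflicts between two solutions.
Such a graph is also available for strongly base orderable matroids \cite{FNSW11}, but not for
matroids in general.

For general polymatroids and $k\ge3$, Lee, Sviridenko, and Vondr\'ak \cite{LSV13} proved the ratio
$(2/k)-\eps$ for $t$ about $(1/\eps)^{\log_{k-1}(2k+1)}$.
C\u alinescu and Calinescu \cite{CC} used an exchange theorem of Greene and Magnanti \cite{GM75}
to show that the ratio for $t=2$ is exactly $2/(k+1)$. They raised two further goals:
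to reach $(2/k)-\eps$ with smaller swaps, as in \cite{HS89}, and to reach $(3/(k+1))-\eps$,
as in \cite{Cygan13}.

The case $k=2$ was settled recently. There the ratio is $t/(t+1)$, as shown by Fujito \cite{F93} for $t=2$,
by Hamada and Iwata \cite{HI26} for linear matroids, and by Hajiaghayi and Mittal \cite{HM26} for all matroids.
By a different method, \cite{HM26} also gives a randomized polynomial-time
$((4-\eps)/k)$-approximation for $k\ge k_0(\eps)$, and shows that the constant $4$ is optimal.
For small $k$, and in particular for $k=3$, we know of no published ratio above $2/k$ for general
polymatroids, even in quasi-polynomial time.

In this paper we first find the exact ratio for every swap size.

\begin{theorem}
\label{t_exact}
Let $k\ge3$, $t\ge1$, $q=\lceil t/2\rceil$, and $\sigma=\sum_{i=0}^{q-1}(k-1)^i$.
If $A$ is $t$-optimal and $B$ is independent in a $k$-polymatroid, then $|A|\ge\rho_{k,t}|B|$, where
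\[
\rho_{k,t}=\frac{2\sigma-1}{k\sigma}\quad\text{for odd $t$},
\qquad\qquad
\rho_{k,t}=\frac{2\sigma}{k\sigma+1}\quad\text{for even $t$}.
\]
\end{theorem}

These are the ratios of \cite{HS89}, so none of them can be improved.
The case $t=2$ is the theorem of \cite{CC}. For $k=3$ and $t=2,3,4,5,6$ the ratios are
$1/2$, $5/9$, $3/5$, $13/21$, $7/11$.
As $\rho_{k,t}\ge(2/k)-(k-1)^{-q}$, swaps of size $2\lceil\log_{k-1}(1/\eps)\rceil-1$ give the
ratio $(2/k)-\eps$. For $k=3$ and $\eps=0.01$, swaps of size $10$ are enough,
where the earlier bound asks for more than $400{,}000$.

Our second result goes past $2/k$.

\begin{theorem}
\label{t_log}
Let $k\ge3$, $0<\eps<1$, and $t\ge24\,\eps^{-1}\lceil\log_2(2/\eps)\rceil\log_{3/2}(3n)$.
If $A$ is $t$-optimal and $B$ is independent in a $k$-polymatroid on $n$ elements, then
\[
|A|\ge(1-\eps)\,\frac{3}{k+1}\,|B|.
\]
\end{theorem}

The constant $3/(k+1)$ is the best possible for the heuristic even with swaps of size
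$O(n^{1/5})$ \cite{FY14}. Our swap size does not depend on $k$, and its dependence on $\eps$ is better than
that of the $O(\eps^{-2}\log n)$ used in \cite{FY14} for Set Packing.
The running time is quasi-polynomial. Thus the first goal of \cite{CC} is met in full, and the second is met
as to the ratio, but not in polynomial time.

The outline of our analysis comes from earlier work. As in \cite{HS89,LSV13,CGM13,FY14}, we remove in rounds
the elements of $B$ that have a single conflict, find an improving swap in what remains, and lift it back.
In \cite{LSV13} each lifting multiplies the size of the swap by about $2k+1$.
Our main observation is that, for swaps made of elements with at most two conflicts, a lifting
need only {\em add} $2$ to the size (Lemmas \ref{l_trim} and \ref{l_lift}).
For Theorem \ref{t_log} we also extend to all matroids a lemma of Berman and F\"urer \cite{BF94}, by which
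a graph with $(1+\delta)$ times as many edges as vertices has a subgraph of logarithmic size with more edges
than vertices (Lemma \ref{l_dense}).

We treat only the unweighted problem. See \cite{HM26} for weights, including an approximation scheme
for $k=2$, and Singer and Thiery \cite{ST26} for submodular objectives.

\section{Preliminaries}
\label{sec:prelim}

We use the basic facts on matroids, deletion, and contraction \cite{Schrijver03}, together with the following
representation theorem of Helgason, McDiarmid, and Lov\'asz. Only the analysis needs it.

\begin{theorem}[Section 44.6b of \cite{Schrijver03}]
\label{t_rep}
For every polymatroid $f$ on $N$ there are a matroid $M$ and pairwise disjoint independent sets $M_e$, $e\in N$,
such that, for every $S\subseteq N$, the set $M_S=\bigcup_{e\in S}M_e$ has rank $f(S)$.
\end{theorem}

Hence $|M_e|=f(e)$, and a set $S$ of elements of positive value is independent if and only if
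$M_S$ is independent in $M$.

\paragraph{Frames.}
The following object takes the place of the conflict graph. A {\em frame} consists of:
\begin{enumerate}
\item a matroid whose ground set is the disjoint union of a basis $R$ and an independent set $C$;
the elements of $R$ are called {\em rows} and those of $C$ {\em columns};
\item a family of pairwise disjoint subsets of $R$, the {\em row blocks}; a row in no block is {\em free};
\item a partition of $C$ into {\em column blocks}.
\end{enumerate}
Blocks may be empty, and a block keeps its identity when it loses elements.
The frame is {\em square} if $|R|=|C|$. A {\em singleton} is a column block with exactly one column.
To {\em open} a row block is to remove it from the family, so that its rows become free.
For a set $X$ of blocks, $\ov X$ is their union.

We say that $P\subseteq R$ {\em covers} $Q\subseteq C$ if $(R\setminus P)\cup Q$ is independent.
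This implies $|P|\ge|Q|$, and it remains true if $P$ grows or $Q$ shrinks. The set $R$ covers $C$.
If $P$ covers $Q$ and $|P|=|Q|$, then $(P,Q)$ is a {\em pivot}.
For a matroid represented by a matrix $[I\mid T]$, the pivots are the nonsingular submatrices of $T$.
In general they form a linking system, or bimatroid \cite{S79,K78}.

To {\em pivot on} $(P,Q)$ is to contract $Q$, delete $P$, and take these elements out of their blocks.
The result is a frame, which is square if the original was. We have three facts.
\begin{enumerate}[(E1)]
\item If $P$ covers $Q$, then $(P',Q)$ is a pivot for some $P'\subseteq P$.
\item If $P$ covers $Q$ and $D\subseteq P$, then $P\setminus D$ covers a subset of $Q$ that omits at most $|D|$ columns.
In particular, if $(P,Q)$ is a pivot and $P'\subseteq P$, then $(P',Q')$ is a pivot for some $Q'\subseteq Q$.
\item After pivoting on $(P,Q)$, a set $P'$ covers $Q'$ if and only if $P\cup P'$ covered $Q\cup Q'$ before.
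\end{enumerate}
For (E1), extend $(R\setminus P)\cup Q$ to a basis using elements of $R$.
For (E2), augment the independent set $(R\setminus P)\cup D$ from the independent set $(R\setminus P)\cup Q$.
Fact (E3) is the definition of contraction.

An {\em exchange} is a triple $(W,X,Y)$, where $W$ is a set of free rows, $X$ is a set of row blocks,
$Y$ is a set of column blocks, and $W\cup\ov X$ covers $\ov Y$.
Its {\em size} is $|Y|$. It is an {\em augmentation} if $|Y|=|X|+1$.
For example, an empty column block gives an augmentation of size $1$.

To {\em restrict} a frame to an exchange $(W,X,Y)$, choose by (E1) a pivot $(P,\ov Y)$ with
$P\subseteq W\cup\ov X$, contract $R\setminus P$, and delete $C\setminus\ov Y$.
Keep the column blocks of $Y$ and the row blocks $h\cap P$ for $h\in X$.
The result is a square frame. Covering among the remaining elements is unchanged, so
each of its exchanges is an exchange of the original frame.

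\paragraph{The frame of two solutions.}
Let $A$ and $B$ be independent in a $k$-polymatroid. We use a symmetric form of the set-up in \cite{LSV13,CC}.
Delete from $M$ everything outside $M_A\cup M_B$. Extend $M_A$ to a basis $I_A$ and $M_B$ to a basis $I_B$,
and contract $I_A\cap I_B$. The remaining ground set consists of the two disjoint bases
$R=I_A\setminus I_B\subseteq M_{A\setminus B}$ and $C=I_B\setminus I_A\subseteq M_{B\setminus A}$.
Take a row block $M_h\cap R$ for each $h\in A\setminus B$ and a column block $M_e\cap C$ for each $e\in B\setminus A$.

Call this frame $F(A,B)$. It is square, it has no free rows, and each block has at most $k$ elements.
If $(\emptyset,X,Y)$ is an augmentation, then $(R\setminus\ov X)\cup\ov Y\cup(I_A\cap I_B)$ is independent in $M$ and
contains $M_{(A\setminus X)\cup Y}$. Therefore:
\begin{quote}
If $A$ is $t$-optimal, then $F(A,B)$ has no augmentation of size at most $t$.
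\end{quote}
Also, for $\rho\le1$, the inequality $|A\setminus B|\ge\rho|B\setminus A|$ implies $|A|\ge\rho|B|$.
So in both theorems it is enough to compare the numbers of row blocks and column blocks of $F(A,B)$.

\section{The analysis of constant-size swaps}
\label{sec:const}

We begin by showing that an augmentation needs few free rows.

\begin{lemma}[Trimming]
\label{l_trim}
Every augmentation $(W,X,Y)$ contains, componentwise, an augmentation with at most
$2+\sum_{e\in Y}\max(|e|-2,0)$ free rows.
\end{lemma}

\begin{proof}
We may assume that $(W,X,Y)$ is minimal. By (E1) there is a pivot $(P,\ov Y)$ with $P\subseteq W\cup\ov X$,
and minimality gives $W\subseteq P$. Suppose that some $h\in X$ has at most one row in $P$.
By (E2), $P\setminus h$ covers a subset of $\ov Y$ that omits at most one column. We could then drop $h$ from $X$ and one block from $Y$,
contrary to minimality. Hence $|\ov Y|=|P|\ge|W|+2|X|=|W|+2|Y|-2$, which gives the bound.
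\end{proof}

We reduce frames by two operations.

To {\em spend} a set $U$ of free rows of a square frame, choose a pivot $(U,Q)$ by (E2) and pivot on it.
The column blocks lose $|U|$ columns in total. By (E3), if $(W,X,Y)$ is an augmentation afterwards, then
$(W\cup U,X,Y)$ was an augmentation before. So undoing this operation does not change the size.

To {\em peel} a set $S$ of singletons, choose a pivot $(P,\ov S)$ by (E1).
If $P$ contains a free row $w$, then (E2) gives an augmentation $(\{w\},\emptyset,\{e\})$ with $e\in S$.
If $P$ contains two rows of one block $h$, then (E2) gives an augmentation $(\emptyset,\{h\},\{e,e'\})$ with $e,e'\in S$.
In these two cases the peeling {\em fails}. Otherwise $P$ has one row in each of $|S|$ row blocks.
We then pivot on $(P,\ov S)$, discard the blocks of $S$, and open those $|S|$ row blocks.
The rows that become free are called {\em new}.

\begin{lemma}[Lifting]
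\label{l_lift}
Let $(W,X,Y)$ be an augmentation after peeling $S$, and let $W'$ be the set of new rows in $W$.
Before the peeling there was an augmentation of size at most $|Y|+|W'|$ whose free rows are $W\setminus W'$
and whose column blocks belong to $Y\cup S$.
\end{lemma}

\begin{proof}
Let $H$ be the set of opened blocks that meet $W'$, so that $|H|\le|W'|$. We work in the frame before the peeling.
By (E3), $W\cup\ov X\cup P$ covers $\ov Y\cup\ov S$. Remove the $|S|-|H|$ rows of $P$ that lie outside $\ov H$.
By (E2), the remaining rows cover a subset of $\ov Y\cup\ov S$ that omits at most $|S|-|H|$ columns.
Of the $|Y|+|S|$ blocks in $Y\cup S$, this subset contains at least $|Y|+|H|$ in full.
Let $Y'$ consist of exactly that many of them. The remaining rows all lie in $(W\setminus W')\cup\ov X\cup\ov H$.
Thus $(W\setminus W',X\cup H,Y')$ is an augmentation.
\end{proof}

{\bf Note.} The set $Y'$ need not contain $Y$. We cannot choose which columns (E2) omits, but each of them spoils
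at most one block, and $S$ supplies a whole block for each of its columns.
This is why no fixed conflict graph is needed.

In a square frame with no free rows, a {\em round} peels a set $S$ of singletons and then spends all the new rows.
The result is again square with no free rows. A row block that is not opened does not change.

\begin{corollary}
\label{c_round}
An augmentation with column blocks $Y$ after a round yields an augmentation before the round,
with column blocks from $Y\cup S$ and size at most
\[
|Y|+2+\sum_{e\in Y}\max(|e|-2,0),
\]
where $|e|$ is the number of columns of $e$ before the round.
\end{corollary}

\begin{proof}
Undo the spending, apply Lemma \ref{l_trim}, and then apply Lemma \ref{l_lift}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t_exact}]
Let $F_1=F(A,B)$ have $a$ row blocks and $b$ column blocks, and put $\Delta=2b-ka$.
Let $d_e$ be the number of columns of block $e$ in $F_1$. Call $e$ {\em light} if $d_e\le2$, and {\em heavy} otherwise.
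Let $S_i$ be the set of light blocks that are singletons in $F_i$, and let $s_i=|S_i|$.
Round $i$ peels $S_i$ and produces $F_{i+1}$.

By Corollary \ref{c_round}, an augmentation of $F_i$ that has size $m$ and uses only light blocks yields an augmentation of
$F_1$ of size at most $m+2(i-1)$. As $A$ is $t$-optimal, $F_i$ has no empty light block when $2i-1\le t$, and
the peeling of round $i$ does not fail when $2i\le t$. So $F_1,\dots,F_q$ are defined and have no empty light block.
If $t$ is even, round $q$ can be completed as well.

Consider round $i<q$. Let $\mu_i$ be the sum of $k-|h|$ over the blocks $h$ opened in it, with $|h|$ taken in $F_1$.
The round spends $(k-1)s_i-\mu_i$ rows. Let $\eta_i$ be the number of columns that this takes from heavy blocks.
After the peeling, every remaining light block has two columns, and none of them becomes empty.
So each of the other columns taken creates one member of $S_{i+1}$, and
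\begin{equation}
\label{e_rec}
s_{i+1}=(k-1)s_i-\mu_i-\eta_i .
\end{equation}
The frame $F_1$ has at most $ka-\sum_{i<q}\mu_i$ rows and exactly $2b-s_1+\sum_{e\text{ heavy}}(d_e-2)$ columns.
It is square, and therefore
\begin{equation}
\label{e_start}
s_1\ge\Delta+\sum_{i<q}\mu_i+\sum_{e\text{ heavy}}(d_e-2).
\end{equation}
Charge a heavy block $(k-1)^{-j}$ for each column it loses in round $j$, and let $\lambda_i(e)$ be the total charge to $e$
in rounds $1,\dots,i-1$. From \eqref{e_rec} and \eqref{e_start} we get, for $1\le i\le q$,
\begin{equation}
\label{e_charge}
\frac{s_i}{(k-1)^{i-1}}\ \ge\ \Delta+\sum_{e\text{ heavy}}\bigl(d_e-2-\lambda_i(e)\bigr).
\end{equation}
If $k\ge4$, then $\lambda_i(e)\le d_e/3\le d_e-2$, and no term of the sum is negative.

Let $k=3$, so that $d_e=3$ for heavy $e$, and suppose that $\lambda_i(e)>1$.
Since $\frac12+\frac12=\frac12+\frac14+\frac14=1$, the block $e$ must lose two columns in round $1$ and its third in
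some round $j$ with $1\le j<i$. Then $\lambda_i(e)=1+2^{-j}$.
The block is empty in $F_{j+1}$, where it forms an augmentation of size $1$. Lift this to $F_1$ by Corollary \ref{c_round}.
No heavy block other than $e$ is ever used, and $e$ has more than two columns only in $F_1$.
So the size grows by at most $3$ for round $1$ and by at most $2$ for every other round, and it ends at most $2j+2$.
Hence $t<2j+2\le2i\le2q$. This forces $t$ to be odd, $i=q$, and $j=q-1$, and the term of $e$ in
\eqref{e_charge} is then $-2^{-(q-1)}$.

We have shown that $s_i\ge(k-1)^{i-1}\Delta$ for all $i\le q$, except that for odd $t$ the number $s_q$ may fall short
by at most $\beta$, the number of heavy blocks.

If $t$ is even, rounds $1,\dots,q$ open $s_1+\dots+s_q$ different row blocks. Thus $a\ge\sigma(2b-ka)$, that is,
$(k\sigma+1)a\ge2\sigma b$.
If $t$ is odd, we use that $S_1,\dots,S_q$ are disjoint sets of light blocks. Thus
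$b\ge s_1+\dots+s_q+\beta\ge\sigma(2b-ka)$, that is, $k\sigma a\ge(2\sigma-1)b$.
\end{proof}

{\bf Tightness.}
When $N$ is a family of nonempty sets of at most $k$ points each and $f$ counts the points in a union, MIS$k$P is $k$-Set Packing.
Hurkens and Schrijver \cite{HS89} proved that for this problem, with $k\ge3$, the worst value of $|B|/|A|$ over $t$-optimal $A$ is
\[
\frac{k(k-1)^q-k}{2(k-1)^q-k}\quad\text{for }t=2q-1,
\qquad\qquad
\frac{k(k-1)^q-2}{2(k-1)^q-2}\quad\text{for }t=2q.
\]
Substituting $(k-1)^q=(k-2)\sigma+1$ gives $1/\rho_{k,t}$ in both cases.

\section{The analysis of logarithmic-size swaps}
\label{sec:log}

A {\em pair frame} is a square frame in which every column block has two columns. It is the analogue of a graph,
with the row blocks as vertices and the column blocks as edges. We will find a small augmentation in a dense pair frame
by breadth-first search. The difficulty is that the search does not widen at a row block with two rows.
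In a graph one would first delete the long chains of vertices of degree two. A frame has no fixed chains,
and Lemmas \ref{l_avg}--\ref{l_every} provide the substitute.

A {\em move} from a set $U$ of free rows of a pair frame spends $U$ and then peels all the singletons.
The move {\em fails} if the spending empties a block or the peeling fails. In that case the frame before the move has an augmentation
of size at most $2$. A successful move discards $|U|$ column blocks, opens $|U|$ row blocks, and leaves a pair frame.
By Lemmas \ref{l_trim} and \ref{l_lift}, an augmentation of size $m$ after a successful move yields one of size at most $m+2$ before it.

\subsection{Paths}

A {\em path frame} is a pair frame in which every row block has two rows. If it has $a$ row blocks and $b$ column blocks,
it has $2(b-a)$ free rows. Each of its augmentations has $2|Y|\le|W|+2|X|$, and so $|W|\ge2$.
An augmentation with $|W|=2$ is a {\em path}, and the rows of $W$ are its {\em ends}.
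For a path, $(W\cup\ov X,\ov Y)$ is a pivot. By Lemma \ref{l_trim}, every augmentation of a path frame contains a path.

The next lemma is, in our terms, the bound for $k=2$ of Hajiaghayi and Mittal \cite{HM26}. We include a short proof.

\begin{lemma}
\label{l_avg}
A path frame with $b$ column blocks and $2d>0$ free rows has a path of size at most $b/d$.
\end{lemma}

\begin{proof}
We use induction on $b$. Make a move from all the free rows. If a block is emptied, there is an augmentation of size $1$, and $b\ge d$.
Otherwise the spending creates $2d$ singletons, so $b\ge2d$, and a failed peeling gives size at most $2\le b/d$.
A successful move leaves a path frame with $2d$ free rows and $b-2d$ column blocks.
This frame has a path of size at most $b/d-2$, which we lift and trim.
\end{proof}

We will need a short path with a prescribed end.

\begin{lemma}
\label{l_four}
Let $u$ be a free row of a path frame with four free rows and $b$ column blocks.
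There are two paths, not necessarily different, such that the first has end $u$ and their sizes add up to at most $b$.
\end{lemma}

\begin{proof}
By Lemma \ref{l_avg} some path has size at most $\lfloor b/2\rfloor$. So we are done whenever $u$ is an end of a path of size at
most $\lceil b/2\rceil$.

We use induction on $b$. Make a move from $\{u\}$. It can fail only because the peeling meets a free row $w$, and then
there is a path of size $1$ with ends $u$ and $w$. Otherwise we obtain a path frame with $b-1$ column blocks, in which a new row $u'$
has replaced $u$. By induction it has a path $\pi_1$ with end $u'$ and a path $\pi_2$, of sizes $m_1$ and $m_2$ with $m_1+m_2\le b-1$.

Let $w$ be the other end of $\pi_1$. Applying Lemma \ref{l_lift} and undoing the spending, we turn $\pi_1$ into a path of the original frame with
ends $u,w$ and size at most $m_1+1$. If $u'$ is not an end of $\pi_2$, the same two steps turn $\pi_2$ into an
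augmentation of size at most $m_2$, and this contains the second path we need.
If $u'$ is an end of both paths, we may assume $m_1\le m_2$, and then $m_1+1\le\lceil b/2\rceil$.
\end{proof}

\subsection{Critical frames}

Fix an integer $L\ge1$, and let the {\em value} of an exchange $(W,X,Y)$ be $(L-1)|Y|-L|X|$.
The {\em full} exchange consists of all free rows and all blocks. A pair frame is {\em critical} if no exchange has greater value than
the full one. A critical frame with $a$ row blocks and $b$ column blocks has the following properties.
\begin{enumerate}[(C1)]
\item $b\le L(b-a)$.
\item Every row block has at least two rows.
\item Let $Y_0$ be a set of column blocks, let $(P,\ov{Y_0})$ be a pivot, and let $X_0$ be a set of row blocks that includes all those meeting $P$.
Pivoting on $(P,\ov{Y_0})$, discarding $Y_0$, and opening $X_0$ gives a critical frame.
\end{enumerate}
For (C1), compare the full exchange with the empty one.
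For (C2), a row block with at most one row could, by (E2), be dropped from the full exchange together with at most one column block,
and this would raise the value.
For (C3), take an exchange $(W,X,Y)$ of the resulting frame. By (E3), the original free rows, $X\cup X_0$, and $Y\cup Y_0$ form an
exchange of the original frame. This correspondence shifts all values by the same amount and takes the full exchange to the full exchange.

By (C3), a frame stays critical when we open row blocks, when we make a successful move, and when we pivot on a path and remove its blocks.

\begin{lemma}
\label{l_every}
In a critical path frame, every free row $u$ is an end of a path of size at most $L$.
\end{lemma}

\begin{proof}
We use induction on the number of free rows. Let $\pi$ be a path of minimum size $\ell$. By Lemma \ref{l_avg} and (C1), $\ell\le L$,
so we may assume that $u$ is not an end of $\pi$. Pivot on $\pi$ and remove its blocks. This leaves a critical path frame,
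which by induction has a path $\pi'$ with end $u$ and size at most $L$.

By (E3), the union of $\pi$ and $\pi'$ is an exchange of the original frame. The restriction to it is a path frame with four free rows and at most
$\ell+L$ column blocks. Its paths are paths of the original frame, so they have size at least $\ell$.
Lemma \ref{l_four} now gives a path with end $u$ and size at most $L$.
\end{proof}

\begin{lemma}
\label{l_grow}
A critical frame with $b$ column blocks and at least one free row has an augmentation of size at most $4L\log_{3/2}(3b)$.
\end{lemma}

\begin{proof}
We make moves until one fails, and we group the moves into phases. Call a row block {\em large} if it has at least three rows.
Suppose a phase starts in a critical frame with $s\ge1$ free rows. We claim that there is a pivot $(P,Q)$ such that:
\begin{enumerate}[(i)]
\item $P$ contains all the free rows;
\item $Q$ is a union of at most $Ls$ column blocks;
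\item every row block with two rows is contained in $P$ or disjoint from $P$.
\end{enumerate}
To see this, open all the large blocks in a copy of the frame. By (C2) and (C3), the copy is a critical path frame.
While one of the original $s$ free rows remains, take a path of size at most $L$ that has this row as an end (Lemma \ref{l_every}),
pivot on it, and remove its blocks. By (E3), the union of these at most $s$ pivots is the required $(P,Q)$.

Return to the frame itself, and declare its $s$ free rows {\em active}. While more than $s/2$ rows are active, make a move from the active rows,
choosing both of its pivots inside what remains of $(P,Q)$. The next active rows are the new rows that come from blocks with two rows.
These choices are possible. By (E3), what remains of $(P,Q)$ is always a pivot. The active rows lie in $P$, by (i) and (iii),
so (E2) lets us spend them on columns of $Q$. The singletons this creates lie in $Q$, by (ii), so (E1) lets us choose the rows for the peeling in $P$.

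Each successful move discards more than $s/2$ of the blocks in $Q$. So a phase has at most $2L-1$ successful moves.
The number of active rows drops by one for each large block opened, so a completed phase opens at least $s/2$ large blocks.
A move opens as many blocks as it spends rows. Each opened block frees at least one row, and a large one frees at least two.
Hence a completed phase ends in a critical frame with at least $3s/2$ free rows.

There are only $2b$ rows, so at most $\log_{3/2}(2b)$ phases are completed. Some move therefore fails, after at most
$(2L-1)\log_{3/2}(3b)$ successful ones. The failure gives an augmentation of size at most $2$.
Lifting it through the successful moves gives size at most $2+(4L-2)\log_{3/2}(3b)\le4L\log_{3/2}(3b)$.
\end{proof}

We can now prove the matroid form of the lemma of Berman and F\"urer \cite{BF94}.

\begin{lemma}
\label{l_dense}
Consider a frame with $a$ row blocks and $b$ column blocks, in which each column block has at most two columns.
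If $L(b-a)>b$ for an integer $L\ge1$, then the frame has an augmentation of size at most $8L\log_{3/2}(3b)$.
\end{lemma}

\begin{proof}
First bring every column block up to two columns. Each added column comes with an added free row, and the two form a circuit
that is a separate component of the matroid. An augmentation of the enlarged frame gives one of the original when the added elements are ignored.

Restrict the frame to an exchange of maximum value. The result $F$ is critical. Its full exchange has positive value, by the hypothesis,
so $F$ has more column blocks than row blocks. If $F$ has a free row, Lemma \ref{l_grow} completes the proof.
Otherwise, since $F$ is square, some row block $h$ has at least three rows.

Open $h$, and let $(W_1,X_1,Y_1)$ be the augmentation given by Lemma \ref{l_grow}; here $W_1\subseteq h$.
By (E1), choose a pivot $(P,\ov{Y_1})$ with $P\subseteq h\cup\ov{X_1}$. Pivot on it, discard $Y_1$, and open $X_1$.
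The frame is still critical. It has a free row, because (C2) gives
\[
|h\cup\ov{X_1}|\ge3+2|X_1|=2|Y_1|+1>|P|.
\]
So Lemma \ref{l_grow} gives a second augmentation $(W_2,X_2,Y_2)$, with $W_2\subseteq h\cup\ov{X_1}$.
By (E3), $(\emptyset,\ \{h\}\cup X_1\cup X_2,\ Y_1\cup Y_2)$ is an exchange of $F$.
It is an augmentation, as $|Y_1|+|Y_2|=|X_1|+|X_2|+2$, and its size is within the stated bound.
\end{proof}

\subsection{The approximation ratio}

It remains to peel singletons until Lemma \ref{l_dense} applies, as is done for Set Packing in \cite{CGM13,FY14}.

\begin{proof}[Proof of Theorem \ref{t_log}]
Let $F_1=F(A,B)$ have $a$ row blocks and $b\le n$ column blocks. Suppose that $(k+1)a<3(1-\eps)b$.
We will find an augmentation of $F_1$ of size at most $t$. Put $p=\lceil\log_2(2/\eps)\rceil$.

This time round $i$ peels {\em all} the singletons of $F_i$ to produce $F_{i+1}$.
Let $F_i$ have $a_i$ row blocks and $b_i$ column blocks, of which $c_i$ have at most two columns and $s_i$ are singletons. Put
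\[
\Delta_i=3b_i-(k+1)a_i .
\]
Then $\Delta_1>3\eps b$, and $\Delta_i\le3b$ for every $i$. We stop at the first $i$ for which $F_i$ has an empty column block,
or $c_i-a_i>\Delta_i/(2p)$, or the peeling fails.

Suppose we do not stop at $i$. The frame $F_i$ has at most $ka_i$ rows and at least $3b_i-c_i-s_i$ columns. Hence
$s_i\ge\Delta_i-(c_i-a_i)\ge(1-\frac1{2p})\Delta_i$. The round removes $s_i$ blocks of each kind, and so
\[
\Delta_{i+1}=\Delta_i+(k-2)s_i\ \ge\ (k-1)\Bigl(1-\frac1{2p}\Bigr)\Delta_i .
\]
As $(1-\frac1{2p})^p\ge\frac12$, every frame $F_i$ that we reach with $i\le p+1$ satisfies
\begin{equation}
\label{e_delta}
\Delta_i>\tfrac32\,\eps b\,(k-1)^{i-1}.
\end{equation}
For $i=p+1$ this would give $\Delta_i>3b$. So we stop at some $i\le p$.

Let $L=\lceil2pb/\Delta_i\rceil$. Since $2pb/\Delta_i\ge2/3$, we have $L\le4pb/\Delta_i$.
We claim that $F_i$ has an augmentation of size at most $8L\log_{3/2}(3b)$.
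This is clear if a column block is empty or the peeling fails. In the remaining case $L(c_i-a_i)>b\ge c_i$,
and we apply Lemma \ref{l_dense} after deleting the column blocks with more than two columns.

By Corollary \ref{c_round}, lifting through one round takes an augmentation of size $m$ to one of size $m'\le(k-1)m+2$.
As $k\ge3$, this gives $m'+2\le(k-1)(m+2)$. By \eqref{e_delta}, the frame $F_1$ has an augmentation of size at most
\[
(k-1)^{i-1}\bigl(8L\log_{3/2}(3b)+2\bigr)
\ \le\ \frac{2\Delta_i}{3\eps b}\cdot9\cdot\frac{4pb}{\Delta_i}\,\log_{3/2}(3b)
\ =\ \frac{24p}{\eps}\log_{3/2}(3b)\ \le\ t .
\]
This contradicts the $t$-optimality of $A$.
\end{proof}

{\bf Tightness.}
For fixed $k$, swaps of size $\Omega(\log n)$ are necessary for any ratio above $2/k$, by a standard example.
Take a $k$-regular graph whose girth is logarithmic in its size \cite{ES63}, and let the points be its vertex--edge incidences.
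Each vertex gives a set of $k$ points, and each edge gives a set of two points.
If $t$ is less than the girth, any $m$ edges with $1\le m\le t$ touch more than $m$ vertices. So the sets of the vertices form a $t$-optimal packing,
while the sets of the edges form a packing $k/2$ times as large.
At the other end, F\"urer and Yu \cite{FY14} construct $k$-Set Packing instances on which swaps of size $O(n^{1/5})$ give no ratio above $3/(k+1)$.

\paragraph{Method Limitations}
We do not obtain the ratio of Theorem \ref{t_log} in polynomial time. For Set Packing, the swaps of logarithmic size can be found by color coding
\cite{SW13,Cygan13,FY14}. That method uses the fact that sets conflict only by sharing a point, and we have no replacement for it when
independence is given by an oracle. Also, for large $k$ the randomized algorithm of \cite{HM26} has a better ratio than $3/(k+1)$.
Theorem \ref{t_log} improves the guarantee of the swap heuristic for every $k\ge3$, but its gain over other algorithms is for small $k$.

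\end{document}
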